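# How Much Integration Schemas Matter: Worst-Case Conflict Bounds for Abstract EZCSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint answer set solvers couple an answer set solver with a constraint solver. Balduccini and Lierler model the solver EZCSP by a transition graph and prove that its restart-safe paths are finite and give correct answers. We replace finiteness by quantitative bounds. For *recording* paths, which learn a denial at every backtrack and never decide against a stored denial, we determine the worst-case number of conflicts up to a constant factor, in terms of the number $n$ of atoms and the numbers of restarts of both kinds (fewer than $3^{n-1}$ in total). We then separate the three integration schemas of EZCSP, assuming that the black-box and grey-box schemas exclude each rejected candidate. On recording paths the worst case is $\Theta(2^n)$ for clear-box and $\Theta(4^n)$ for black-box integration. For grey-box integration it is $\beta^n$ up to a factor $O(n^{0.19})$, where $\beta=2^{2-\log_3 2}\approx 2.583$. The strict ordering of the schemas persists under exhaustive unit propagation, first-UIP learning and backjumping.

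## 1 Introduction

Constraint answer set programming extends logic programs with constraints over non-Boolean variables. In a solver such as EZCSP, a base solver proposes candidate answer sets and a theory solver tests them. The *integration schema* determines what a failed test costs. A black-box system starts the base solver afresh. A grey-box system restarts it but keeps what it has learnt. A clear-box system continues the current search.

Balduccini and Lierler (2017) describe all three schemas by one graph, in the style of Nieuwenhuis et al. (2006). Their main theorem establishes termination and correctness. It reads the same for every schema, and their comparison of performance is experimental.

Standard counting says somewhat more. With $n$ atoms there are fewer than $2^n$ conflicts between two restarts. There are at most $3^n$ in total if each conflict yields a new clause and none is forgotten. For $r$ rounds of search these arguments give $\min\{r2^n,3^n\}$. We show that, for a solver that backtracks chronologically and records its conflicts, the dependence on $r$ is in fact about $r^{0.369}$.

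The contributions of the paper are as follows.

1. We strengthen the termination theorem to a bound that is tight up to a constant factor for recording paths with at most $3^{n-1}$ rounds (Theorem 2). It covers every mixture of restarts that keep and restarts that discard learnt information.
2. We show that on recording paths the clear-box, grey-box and black-box schemas have worst-case growth rates exactly $2$, $\beta\approx2.583$ and $4$, provided the latter two exclude each rejected candidate (Theorem 3).
3. We show that these rates are approached on programs of linear size under exhaustive unit propagation and first-UIP learning. The schemas remain separated when arbitrary backjumps to asserting denials are allowed (Theorem 4).

Throughout, the worst case ranges over programs and over the choices open to the solver.

Section 2 reviews programs and the graph. Section 3 proves the general bound, and Section 4 treats the schemas. Section 5 discusses related work, and Section 6 concludes.

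## 2 Preliminaries

This section follows Balduccini and Lierler (2017).

### 2.1 Programs with Constraint Atoms

A *CA program* $\mathcal P=\langle\Pi,\mathcal C,\gamma,D\rangle$ consists of a propositional logic program $\Pi$, a set $\mathcal C$ of its atoms that occur in no rule head, a map $\gamma$ from $\mathcal C$ to constraints, and a domain $D$. We write $n\ge1$ for the number of atoms of $\Pi$. The program $\Pi[\mathcal C]$ adds to $\Pi$ a choice rule for each atom of $\mathcal C$.

A *cube* is a consistent set of literals, so there are $3^n$ cubes. A cube is *complete* if it assigns every atom. A *candidate* is a complete cube whose positive part is an answer set of $\Pi[\mathcal C]$. For a cube $M$, the constraint problem $K_{\mathcal P,M}$ contains $\gamma(c)$ for each $c\in\mathcal C$ with $c\in M$, and the complement of $\gamma(c)$ for each $c\in\mathcal C$ with $\neg c\in M$. A candidate $M$ is an *answer set* of $\mathcal P$ if $K_{\mathcal P,M}$ has a solution.

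A *denial* $\leftarrow S$ is a rule with empty head. We read its body $S$ as a set of literals, and say that any superset of $S$ *violates* it. For a set $\Gamma$ of denials, $\mathcal P[\Gamma]$ is the result of adding $\Gamma$ to $\Pi$. This removes exactly the candidates that violate a member of $\Gamma$ (Lifschitz et al. 1999, Proposition 2).

A denial is *entailed* if no answer set violates it, and *asp-entailed* if no candidate does. It is *cp-entailed* if it is entailed but not asp-entailed.

### 2.2 Abstract EZCSP

A *record* is a sequence of distinct literals, possibly followed by $\bot$, in which only the last literal may contradict an earlier one. Some literals, each unassigned by its predecessors, are marked by $\Delta$ as *decisions*. A record is *inconsistent* if it contains $\bot$ or a complementary pair. We identify a consistent record with its cube.

The nodes of the graph $\mathrm{EZ}_{\mathcal P}$ are *Failstate* and the states $M\|\Gamma\|\Lambda$. Here $M$ is a record, and $\Gamma$ and $\Lambda$ are sets of entailed denials, called *permanent* and *temporal*. The members of $\Gamma\cup\Lambda$ are the *stored* denials. The edges are given by the following rules, each applicable only if its result is a node.

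| Rule | Effect | Condition |
|---|---|---|
| Decide | $M\Rightarrow M\,l^\Delta$ | $M$ is consistent and leaves $l$ unassigned |
| Fail | go to Failstate | $M$ is inconsistent and has no decision |
| Backtrack | $P\,l^\Delta Q\Rightarrow P\,\bar l$ | $P\,l^\Delta Q$ is inconsistent and $Q$ has no decision |
| ASP-Propagate | $M\Rightarrow M\,l$ | every candidate of $\mathcal P[\Gamma\cup\Lambda]$ including $M$ contains $l$ |
| CP-Propagate | $M\Rightarrow M\,\bot$ | $K_{\mathcal P,M}$ has no solution |
| Learn | add $G$ to $\Gamma$ | $G\notin\Gamma\cup\Lambda$ is entailed by $\mathcal P[\Gamma\cup\Lambda]$ |
| Learn$^t$ | add $G$ to $\Lambda$ | as for Learn |
| Restart | empty $M$ | $M\ne\emptyset$ |
| Restart$^t$ | empty $M$ and $\Lambda$ | $M\ne\emptyset$ |

The first five rules are *basic*. *Unit Propagate* is the special case of ASP-Propagate in which $M$ is consistent and some rule of $\Pi[\mathcal C]\cup\Gamma\cup\Lambda$, read as a clause, has the form $C\vee l$ with $C$ false in $M$.

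All paths start at $\emptyset\|\emptyset\|\emptyset$. A path is *restart-safe* if each restart, of either kind, is preceded by a Learn edge with no other restart in between. A node is *semi-terminal* if no basic rule applies to it.

**Theorem 1** (Balduccini and Lierler 2017, Theorem 3). *For every CA program $\mathcal P$:*

*(a) restart-safe paths in $\mathrm{EZ}_{\mathcal P}$ are finite, and the maximal ones end in semi-terminal nodes;*

*(b) if $M\|\Gamma\|\Lambda$ is reachable and semi-terminal, then $M$ is an answer set of $\mathcal P$;*

*(c) some restart-safe path reaches Failstate exactly when $\mathcal P$ has no answer set.*

Parts (b) and (c) apply to the paths of $\mathrm{EZ}_{\mathcal P}$ studied below as they stand. Our subject is part (a).

## 3 The Cost of Search in Abstract EZCSP

### 3.1 Rounds, Epochs and Recording Paths

The restarts of both kinds divide a path into *rounds*. The Restart$^t$ edges alone divide it into *epochs*. Within an epoch the set of stored denials only grows. The *cost* of a path, or its number of conflicts, is its number of Backtrack edges.

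A path is *recording* if it meets two conditions.

- **(r1)** When Decide produces $P\,l^\Delta$, the cube $P\,l$ violates no stored denial.
- **(r2)** When Backtrack is applied to $P\,l^\Delta Q$, the cube $P\,l$ violates some stored denial.

Condition (r1) holds whenever Unit Propagate has priority over Decide and the empty denial is not stored. Condition (r2) asks the solver to store a reason for the literal $\bar l$ that it is about to assert. The denial $\leftarrow P\,l$ is always entailed at this point, and any stronger one will do. Further learning is unrestricted.

### 3.2 What a Search Rules Out

A *segment over* a consistent record $P$ is a finite restart-free subpath that starts at $P$ and all of whose records have $P$, with its marks, as a prefix. The first proposition says that a long segment requires many cubes that are not yet ruled out.

**Proposition 1.** *Let a segment over $P$ contain $N-1$ Decide edges.*

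*(i) $N\le2^{n-|P|}$.*

*(ii) Let $q\ge1$ and $\lambda=(2^q-1)/2$. Let $\mathcal A$ be a family of cubes, closed under subsets, that contains $P$ and all records produced by these Decide edges. Put*
$$w(S)=\sum_{U\in\mathcal A,\;U\supseteq S}\lambda^{|U|-|S|}.$$
*Then $w(P)\ge N^q/2$.*

*Proof.* For cubes $S\subseteq S'$, deleting $S'\setminus S$ maps the terms of $w(S')$ injectively to equal terms of $w(S)$. Hence $w(S)\ge w(S')$. If $l$ is unassigned by $S$, split the sum $w(S)$ according to whether $U$ contains $l$, $\bar l$ or neither. Applying the same deletion to the third part gives
$$w(S)\ge\lambda\,w(S\,l)+\lambda\,w(S\,\bar l)+\max\{w(S\,l),\,w(S\,\bar l)\}.\tag{1}$$

We prove both claims by induction on $N$. They are clear for $N=1$.

Let $N>1$, and let the first Decide edge produce $P'l^\Delta$, where $P'$ extends $P$. All decisions of $P'$ lie in $P$, so none is undone in the segment. The rest of the segment therefore consists of a segment over $P'l^\Delta$, possibly followed by a Backtrack edge and a segment over $P'\bar l$. Let these contain $N_1-1$ and $N_2-1$ Decide edges, with $N_2=1$ if the second is absent. Then $N=N_1+N_2$ and $N_1,N_2\le2^{n-|P'|-1}$, which proves (i).

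For (ii), put $w_1=w(P'l)$ and $w_2=w(P'\bar l)$. If $N_2>1$, then $P'\bar l\in\mathcal A$ and the induction hypothesis applies to both segments. By (1) and convexity,
$$w(P)\ge(\lambda+\tfrac12)(w_1+w_2)\ge\tfrac12\,2^{q-1}(N_1^q+N_2^q)\ge\tfrac12N^q .$$

If $N_2=1$, then (1) gives $w(P)\ge\frac{1+2^q}{2}\,w_1$. For $N_1=1$ this suffices because $w_1\ge1$. For $N_1\ge2$ it suffices because $w_1\ge N_1^q/2$, $\frac{1+2^q}{2}\ge(3/2)^q$ and $N\le\frac32N_1$. ∎

A Decide edge producing $P\,l^\Delta$ is *outer* if a Backtrack edge of the same round undoes it, while no Backtrack edge of that round undoes one of the decisions then in $P$. Its *depth* is $a=|P|+1$. Its *load* $N$ is the number of Backtrack edges after it, up to and including the one that undoes it.

We use three facts about outer decisions.

- The cost of a path is the sum of their loads. Indeed, a Backtrack edge is counted by the earliest decision in its source record that is ever undone by Backtrack.
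- An outer decision is followed by a segment over $P\,l^\Delta$ with $N-1$ Decide edges. Hence $N\le2^{n-1}$.
- The outer decisions of one round have distinct depths, since $P\,\bar l$ remains a prefix of the record for the rest of the round.

**Proposition 2.** *Let $a_i$ and $N_i$ be the depths and loads of the outer decisions in one epoch of a recording path. For $q\ge1$ and $\lambda=(2^q-1)/2$,*
$$\sum_i\lambda^{a_i}N_i^q\le2\cdot2^{qn}.$$

*Proof.* Give each cube $U$ the weight $\lambda^{|U|}$. The total weight is $(1+2\lambda)^n=2^{qn}$.

Let the $i$th outer decision produce $P\,l^\Delta$, and let $\mathcal A_i$ consist of the cubes that violate no denial stored at that moment. Stored denials only accumulate. So by (r1), $\mathcal A_i$ contains $P\,l$ and every record produced by a later Decide edge of the epoch.

By Proposition 1(ii), the members of $\mathcal A_i$ that include $P\,l$ have total weight at least $\lambda^{a_i}N_i^q/2$. By (r2), none of them belongs to $\mathcal A_{i'}$ for $i'>i$. These families are therefore disjoint for different $i$, and the claim follows. ∎

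### 3.3 Sweeps

All our lower bounds use one building block. Fix atoms $y_1,\dots,y_m$ with $m\ge1$. Starting from a record $P$, the procedure $\mathrm{Sweep}(l,i)$ does the following.

1. Decide $l$.
2. For $h=i+1,\dots,m$ in this order, run $\mathrm{Sweep}(y_h,h)$.
3. Apply Unit Propagate until the record is inconsistent.
4. Store $\leftarrow P\,l$ by Learn$^t$, and Backtrack to $P\,\bar l$.

Let $P\,l$ be a cube that assigns no $y_h$. The *sweep of* $P\,l$ is the run of $\mathrm{Sweep}(l,0)$ from $P$. Whenever it reaches step 3, all of $y_1,\dots,y_m$ are assigned.

**Proposition 3.** *Suppose that for every complete assignment $Y$ to $y_1,\dots,y_m$, the cube $P\,l\,Y$ violates no denial stored at the start, and unit propagation with the rules of $\Pi$ leads from it to an inconsistent record. Then the sweep of $P\,l$ is a subpath of cost $2^m$ that satisfies (r1) and (r2). Each denial it learns includes $P\,l$ and never enables Unit Propagate during the sweep.*

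*Proof.* The cost $f(i)$ of $\mathrm{Sweep}(\cdot,i)$ satisfies $f(i)=1+\sum_{h>i}f(h)$, so $f(i)=2^{m-i}$. Step 4 ensures (r2).

After $\leftarrow P'l'$ has been learnt and Backtrack applied, the record contains $\overline{l'}$. This literal disappears only when a decision in $P'$ is replaced by its complement, and the same then holds for that complement. So for the rest of the sweep, the record contains the complement of some literal of $P'l'$. No consistent record of the sweep can then violate this denial or be extended by it. Together with the assumption, this gives (r1).

Finally, each learnt denial is new. By (r1) it was absent at the corresponding step 1, and only larger bodies have been stored since. ∎

**Example 1.** Let $x$ and $g$ be further atoms, and suppose that $g$ leads to a conflict once all $y_h$ are assigned. A solver can sweep $x\,g$, restart, sweep $\neg x\,g$, restart, and sweep $g$. The third sweep is allowed because every earlier denial mentions $x$. Branching on $x$ would double the cost. Here $x$ triples both the cost and the number of rounds, which suggests the exponent $\alpha$ with $3^\alpha=3/2$.

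### 3.4 Formal Properties of $\mathrm{EZ}_{\mathcal P}$

Let $\alpha=1-\log_32\approx0.369$. For integers $1\le t\le r$, put $\rho=r/t$ and
$$W(n,r,t)=t\cdot\min\Bigl\{3^n,\;2^n\bigl(\rho\sqrt{\log_2(2\rho)}\,\bigr)^{\alpha}\Bigr\}.$$
The implied constants in the next theorem are absolute.

**Theorem 2.** *Let $1\le t\le r$. Consider paths with at most $r$ rounds and at most $t$ epochs, in the graphs of CA programs with $n$ atoms.*

*(a) Every such path is finite. Its cost is at most $r(2^n-1)$, and it has at most $(n+3)(\mathrm{cost}+r)$ basic edges.*

*(b) Every such path that is recording has cost $O(W(n,r,t))$.*

*(c) If $n\ge3$ and $r\le3^{n-1}$, then some such path is recording, is restart-safe, and has cost $\Omega(W(n,r,t))$. Its program has size $O(n)$, and its only propagator is Unit Propagate.*

There are finitely many denials, so a restart-safe path has finitely many rounds. Part (a) thus recovers the finiteness claim of Theorem 1. Parts (b) and (c) give the exact order of the worst case on recording paths, and (b) does not require restart-safety.

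If every restart discards the temporal denials, then $t=r$ and the worst case is $\Theta(r2^n)$. If none does, it grows like $2^n(r\sqrt{\log r})^{\alpha}$ until it reaches order $3^n$.

*Proof of Theorem 2.* **(a)** By Proposition 1(i) with $P=\emptyset$, a round has at most $2^n-1$ Decide edges, and so at most as many Backtrack edges.

Backtracks and restarts cut the path into at most $\mathrm{cost}+r$ stretches. Within a stretch, every basic edge other than Fail lengthens the record, whose length is at most $n+2$. This gives the bound on basic edges. Each learning edge adds a stored denial, so a round has finitely many of those as well.

**(b)** An outer decision has *class* $j$ if its load satisfies $2^{n-j}\le N<2^{n-j+1}$. Thus $1\le j\le n$. If $c_j$ outer decisions have class $j$, then
$$\mathrm{cost}\le\sum_jc_j\,2^{n-j+1}.\tag{2}$$
Summing Proposition 2 over the epochs gives, for every $\lambda\ge1/2$,
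$$\sum_{i\text{ of class }j}\lambda^{a_i}\le2t(1+2\lambda)^j.\tag{3}$$
With $\lambda=1$ we obtain $c_j\le2t3^j$. So for any $k\ge1$, the classes $j\le k$ contribute at most $12t\,2^{n-k}3^k$ to (2). In particular, $\mathrm{cost}\le12t3^n$.

For the higher classes, we show that few depths lie far from $2j/3$. Hoeffding's lemma (1963), for a Bernoulli variable with mean $2/3$, states that
$$\frac{1+2e^x}{3}\le e^{2x/3+x^2/8}\quad\text{for all real }x.$$
Use (3) with $\lambda=e^x$ for $x=\pm1/(2\sqrt j)$; both values of $\lambda$ exceed $1/2$. Dividing by $e^{2xj/3}$ and adding the two inequalities gives
$$\sum_{i\text{ of class }j}\exp\Bigl(\frac{|a_i-2j/3|}{2\sqrt j}\Bigr)\le4e^{1/32}\,t3^j\le5t3^j.$$

Let $j=k+h$ with $h\ge1$. A decision with $|a_i-2j/3|>4h\sqrt j$ contributes more than $e^{2h}>3^h$ to this sum, so there are at most $5t3^k$ of them. The others have at most $9h\sqrt j$ possible depths, and each depth occurs at most once per round. Since $j\le2kh$,
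$$c_{k+h}\le5t3^k+13\,r\,h^{3/2}\sqrt k .$$
The series $\sum_hh^{3/2}2^{-h}$ converges, so (2) yields
$$\mathrm{cost}=O\bigl(2^{n-k}(t3^k+r\sqrt k)\bigr)\quad\text{for every integer }k\ge1.$$

Put $L=\rho\sqrt{\log_2(2\rho)}\ge1$, and take the least $k\ge1$ with $3^k\ge L$. Then $3^k\le3L$ and $k=O(\log_2(2\rho))$. Hence $r\sqrt k=O(tL)=O(t3^k)$, and
$$\mathrm{cost}=O\bigl(t2^n(3/2)^k\bigr)=O(t2^nL^\alpha).$$

**(c)** Let $1\le k\le n-2$ and $m=n-k-1$. The atoms are $k$ *upper* atoms, $y_1,\dots,y_m$, and $z$. The program has no constraint atoms. It consists of a choice rule for each atom and the four denials $\leftarrow\{\pm y_m,\pm z\}$. It has no answer set, so it entails every denial. Once $y_m$ is assigned, Unit Propagate produces a conflict.

We arrange for a round to contain on average order $\sqrt k$ sweeps. Let $s=\lfloor\sqrt k\rfloor$, and fix $s$ disjoint groups of $s$ upper atoms each. A *comb* consists of an atom $u_j$ from each group $j$ and a cube $T$ over the remaining upper atoms. Its *teeth* are the distinct cubes
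$$F_j=T\cup\{\neg u_1,\dots,\neg u_{j-1},u_j\},\qquad1\le j\le s.$$
In a list of combs, a tooth is *private* if no other comb of the list has it.

*Statement 1. Some list of $R_k=\lceil3^k/(16s)\rceil$ combs has at least $3^k/32$ private teeth.*

Choose the combs independently and uniformly. The restrictions of $F_j$ to the groups and to the ungrouped atoms are then independent. Within a group, one uniformly chosen atom has a prescribed status (true, false or unassigned). Every other atom has an independent uniform status.

Two independent copies of $F_j$ therefore agree on a group with probability
$$\tfrac1s\,3^{-(s-1)}+\bigl(1-\tfrac1s\bigr)3^{-s}=\bigl(1+\tfrac2s\bigr)3^{-s}.$$
They are equal with probability $(1+2/s)^s3^{-k}<8\cdot3^{-k}$. By the Cauchy–Schwarz inequality, the same bound holds for any two teeth of independent combs.

So a given tooth fails to be private with probability at most $8(R_k-1)s3^{-k}<1/2$. The expected number of private teeth is at least $R_ks/2\ge3^k/32$, which proves Statement 1.

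Fix such a list, and drop the combs that have no private tooth. Give the positive literals of group $j$ *height* $s-j+1$, and all other upper literals height $1$. The height of a cube is the sum of the heights of its literals. All teeth of a comb then have the same height, namely that of $T$ plus $s$.

Process the combs in order of nonincreasing tooth height, using one round for each. In a round, first decide the literals of $T$. Then, for $j=1,\dots,s$:

- if $F_j$ is private, sweep it with $l=u_j$, which appends $\neg u_j$ to the record;
- otherwise, if $j<s$, decide $\neg u_j$.

Between rounds, Learn a new denial containing the literal $z$, and Restart.

We verify (r1) and the assumption of Proposition 3. The permanent denials are harmless, because $z$ is unassigned in all cubes concerned. Every temporal denial from an earlier sweep includes a private tooth whose height is at least that of the current teeth. Such a tooth is not included in a cube decided outside a sweep, since that cube has smaller height. Nor is it included in the current private tooth: heights are positive, so the two teeth would be equal.

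We obtain an epoch with at most $R_k$ rounds and cost at least $2^m3^k/32$. Repeat it $t$ times, with a Learn edge as above and a Restart$^t$ edge between repetitions. If $R_k\le\rho$, the path has at most $r$ rounds. The $3^{n-1}$ cubes containing $z$ then supply enough permanent denials. The path is recording and restart-safe, and its cost is at least $t2^n3^{\alpha k}/64$.

Take the largest $k\le n-2$ with $R_k\le\rho$, which exists because $R_1=1$. If $k=n-2$, the cost is $\Omega(t3^n)$. Otherwise $R_{k+1}>\rho$, so
$$3^{k+1}>16\lfloor\rho\rfloor\lfloor\sqrt{k+1}\rfloor\ge4\rho\sqrt{k+1}.$$
This implies $k+1>\log_3(4\rho)$, and then $3^k=\Omega(L)$. So the cost is $\Omega(t2^nL^\alpha)$. ∎

## 4 Integration Configurations

### 4.1 The Three Schemas

A path is *clear-box* if it has no restart. It is *black-box* if it meets three conditions.

1. CP-Propagate is applied only when the record is a candidate of $\mathcal P[\Gamma\cup\Lambda]$. In $\mathrm{EZ}_{\mathcal P}$ this means that no other basic rule applies.
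2. Each CP-Propagate edge is followed at once by Learn and then by Restart$^t$. The learnt denial is cp-entailed by $\mathcal P$ and is violated by the rejected candidate. There are no other Learn or restart edges.
3. Learn$^t$ stores only denials asp-entailed by $\mathcal P$.

A *grey-box* path is defined in the same way, with Restart in place of Restart$^t$.

These are the strategies of Balduccini and Lierler (2017, Section 5.3), with one requirement made explicit. That the learnt denial excludes the rejected candidate appears in their account of lazy integration (Section 4), but not in their formal list.

**Theorem 3.** *Let $n\ge7$ and $\beta=2^{1+\alpha}=2^{2-\log_32}$. Over all CA programs with $n$ atoms, the largest cost of a recording path is*

*(a) at least $2^n/4$ and less than $2^n$ for clear-box paths;*

*(b) at least $\beta^n/8$ and at most $O(n^{\alpha/2}\beta^n)$ for grey-box paths;*

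*(c) at least $4^n/8$ and less than $4^n$ for black-box paths.*

*For each $n$, one program of size $O(n)$ attains all three lower bounds.*

In the last two schemas a solver cannot restart at will, since each restart uses up a candidate. The lower bounds must therefore supply a fresh candidate for every round.

*Proof.* *Upper bounds.* A clear-box path has one round. On a black-box or grey-box path no candidate is rejected twice, so there are at most $2^n+1$ rounds. Theorem 2(a) now gives the upper bounds in (a) and (c). Theorem 2(b), with $t=1$ and $r=2^n+1$, gives the one in (b).

*Lower bounds.* We begin with the supply of candidates.

*Statement 2. If $3^k\le2^\nu$, then the cubes over $k$ of $\nu$ given atoms extend to pairwise distinct complete cubes over all $\nu$ atoms.*

Let each cube $T$ spread one unit of weight evenly over its $2^{\nu-|T|}$ completions. Each complete cube receives
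$$\sum_i\binom ki2^{i-\nu}=3^k/2^\nu\le1.$$
Hence any $d$ cubes have at least $d$ completions between them. Statement 2 follows from Hall's marriage theorem.

Call a program *guarded* if it has the following form.

- All atoms are constraint atoms, and $D=\{0,1\}$.
- A distinguished atom $g$ stands for $v_g\ge0$, and every other atom $a$ for $v_a=1$.
- $\Pi$ consists of denials, and every complete cube containing $g$ violates one of them.
- $\Pi$ includes the vacuous denials $\leftarrow a,\ \mathit{not}\ a$, so that every atom occurs in it.

The candidates of a guarded program are the complete cubes that violate no denial of $\Pi$. Each contains $\neg g$, which makes its constraint problem unsolvable. So there is no answer set, every denial containing $g$ is asp-entailed, and $\leftarrow Z$ is cp-entailed for every candidate $Z$.

Take the guarded program whose other denials are $\leftarrow\{g,\pm y_m,\pm z\}$. Its atoms are $g$, $z$, $y_1,\dots,y_m$, and $k=n-m-2$ upper atoms. Up to renaming, it does not depend on $k$. It has $2^{n-1}$ candidates.

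For an upper cube $T$ and a candidate $Z\supseteq T$, the *round $(T,Z)$* proceeds as follows.

1. Decide the literals of $T$.
2. Sweep $T\,g$, which leaves the record $T\,\neg g$.
3. Extend the record to $Z$ by decisions.
4. Apply CP-Propagate, Learn $\leftarrow Z$, and restart.

Suppose that $Z$ has not been used before, and that no earlier round $(T',Z')$ of the epoch has $T'\subseteq T$. Then Proposition 3 applies in step 2, because permanent denials contain $\neg g$ and earlier temporal denials include some $T'\,g$. Moreover, $Z$ violates no denial stored before step 4. So the round is recording, obeys conditions 1–3, and has cost $2^m$.

For (a), take $k=0$ and perform one sweep, at cost $2^{n-2}$.

For (c), take $k=0$ and run the round $(\emptyset,Z)$ for every candidate $Z$, using Restart$^t$. The cost is $2^{n-1}2^{n-2}$.

For (b), take the largest $k$ with $3^k\le2^{n-1}$. Then $m\ge1$, since $n\ge7$. Run one round for each upper cube, in order of nonincreasing size, with the candidates supplied by Statement 2. The cost is
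$$3^k2^{n-2-k}=2^{n-2}3^{\alpha k}\ge2^{n-2}(2^n/6)^\alpha\ge\beta^n/8.\qquad∎$$

The recording assumption cannot simply be dropped from (b). Delete the Learn$^t$ edges from the path built for (c), and replace Restart$^t$ by Restart. The result is a grey-box path of cost $4^n/8$.

### 4.2 Conflict-Driven Base Solvers

The paths above may postpone propagation with learnt denials, and their denials are longer than conflict analysis would make them. We now show that the separation depends on neither feature.

A *conflict-driven path* applies Decide only when Unit Propagate is not applicable. In place of Backtrack it uses the rule
$$\text{Backjump:}\qquad P\,l^\Delta Q\,\|\Gamma\|\Lambda\ \Rightarrow\ P'\,\bar u\,\|\Gamma\|\,\Lambda\cup\{\leftarrow H\cup\{u\}\},$$
under these conditions:

- $P\,l^\Delta Q$ is inconsistent and $Q$ has no decision;
- $P'$ is a prefix of $P$ that is followed by a decision in $P\,l^\Delta$;
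- $u$ is a literal of $l\,Q$ that is unassigned by $P$;
- $H\subseteq P'$, and $\leftarrow H\cup\{u\}$ is entailed.

Cost now counts Backjump edges, and the schemas are defined as before.

The *first-UIP* scheme (Zhang et al. 2001) is the usual way to choose the denial. It starts from the body of a violated denial. While that body has more than one literal in $l\,Q$, it replaces the latest such literal by the literals that implied it. We use the scheme without subsequent minimization.

**Theorem 4.** *Consider conflict-driven paths for CA programs with $n$ atoms.*

*(a) The cost is less than $2^n$ for clear-box paths, at most $3^n$ for grey-box paths, and less than $4^n$ for black-box paths.*

*(b) For every $0<\varepsilon<1$ and all large $n$, there are programs of size $O_\varepsilon(n)$ with first-UIP paths of these three kinds whose costs are at least $(2-\varepsilon)^n$, $(\beta-\varepsilon)^n$ and $(4-\varepsilon)^n$, respectively.*

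Since $2<\beta$ and $3<4$, the three worst cases remain exponentially far apart.

*Proof.* **(a)** The proof of Proposition 1(i) applies with $P'\bar u$ in place of $P'\bar l$, so a round costs at most $2^n-1$. As before, there are at most $2^n+1$ rounds. This gives the clear-box and black-box bounds.

On a grey-box path, assign to each Backjump edge the cube $P$ that precedes the last decision. From that edge on, the learnt denial enables Unit Propagate at $P$, so no later decision is made at $P$. A decision that survives the edge was made at a proper subset of $P$. Hence no cube is assigned twice, and the cost is at most $3^n$.

**(b)** Fix an integer $b\ge1$, and let $\nu=\lfloor3b(n-2)/(3b+1)\rfloor$. Write $\nu=k+m$, where $k$ is a multiple of $3b$ to be chosen below.

*The program.* Divide $k$ upper atoms into blocks of size $3b$. A *pattern* of such a block is a cube that assigns exactly $2b$ of its atoms. Divide $y_1,\dots,y_{m-1}$ into as few blocks of size at most $3b$ as possible. A *pattern* of such a block is a complete assignment to it. Add the atom $g$, and an atom $z_B$ for each block $B$.

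So far there are at most $\nu+\nu/(3b)+2\le n$ atoms. Add empty blocks, each with the single pattern $\emptyset$ and its own atom $z_B$, until there are exactly $n$. For large $n$ there are at least two blocks.

Take the guarded program with the denials
$$\leftarrow S\cup\{\pm y_m,\neg z_B\}\qquad\text{for each block $B$ and each pattern $S$ of $B$},\tag{4}$$
$$\leftarrow\{g\}\cup\{z_B: B\text{ a block}\}.\tag{5}$$
It has size $O_b(n)$. Its $2^\nu$ candidates contain $\neg g$ and every $z_B$, and are otherwise arbitrary.

*The rounds.* For $k=0$ let $\mathcal T=\{\emptyset\}$. For $k>0$, number the upper atoms $1,\dots,k$, and consider the cubes made of one pattern per upper block. Classify them by the sum modulo $k$ of the numbers of their assigned atoms, and let $\mathcal T$ be a largest class. The number $\binom{3b}{2b}2^{2b}$ of patterns of a block is the largest term in the expansion of $(1+2)^{3b}$. Hence
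$$|\mathcal T|\ge\frac{3^k}{k\,(3b+1)^{k/(3b)}}.$$

If $T,T'\in\mathcal T$ and $T'\setminus T=\{l\}$, then $\bar l\in T$. Indeed, $T\setminus T'$ is also a single literal, and the equal sums force its atom to be that of $l$.

We run rounds $(T,Z)$ with $T\in\mathcal T$, never repeating $Z$, and never repeating $T$ within an epoch. Once all $y_h$ are assigned in a sweep, (4) propagates every $z_B$, and then (5) produces a conflict. Distinct members of $\mathcal T$ are incomparable, so Proposition 3 applies. When extending $T\,\neg g$ to $Z$, we give Unit Propagate priority. It adds only literals of $Z$, because $Z$ satisfies all rules and all stored denials.

*Propagation is exhaustive.* It remains to check the decisions made before and during the sweep.

- At these decisions $y_m$ and all $z_B$ are unassigned. So (4), (5) and the permanent denials each have two unassigned literals.
- Choice rules and vacuous denials are tautologies and add nothing.
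- The denials of the current sweep are covered by Proposition 3.
- An earlier temporal denial includes $T'\,g$ for some $T'\in\mathcal T\setminus\{T\}$. Before $g$ is decided, the record lacks both $g$ and a literal of $T'\setminus T$. Afterwards it either lacks two literals of $T'$ or contains the complement of one.

In no case does Unit Propagate apply.

*The learnt denials are the first-UIP denials.* Consider a conflict at $P\,l^\Delta Q$. The analysis starts from (5). All $z_B$ lie in $Q$, and the literal on $y_m$ precedes them in $l\,Q$. There are at least two atoms $z_B$, and replacing one introduces the literal on $y_m$. So the analysis goes on until all $z_B$ are replaced. The body then consists of $T$, $g$ and all the literals on $y_1,\dots,y_m$.

Each of these literals that lies in $Q$ was asserted by an earlier backjump, and its reason is the whole record before it. Replacing the latest one therefore just deletes it. The analysis stops at $P\,l$, and the backjump leads to $P\,\bar l$, exactly as the sweep prescribes.

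*The cost.* With $k=0$, one sweep gives a clear-box path of cost $2^\nu$. One round per candidate gives a black-box path of cost $4^\nu$.

For the grey-box path, let $k$ be the largest multiple of $3b$ with $3^k\le2^\nu$. Run one round for each member of $\mathcal T$, with the candidates supplied by Statement 2. The cost is
$$|\mathcal T|\,2^{\nu-k}=\Omega_b\Bigl(\frac{\beta^\nu}{\nu\,(3b+1)^{\nu/(3b)}}\Bigr).$$

As $n\to\infty$, the ratio $\nu/n$ tends to $3b/(3b+1)$. As $b\to\infty$, both this limit and $(3b+1)^{1/(3b)}$ tend to $1$. A sufficiently large $b$ therefore gives all three bounds. ∎

## 5 A Brief Account of Related Work

The graph, the schemas and Theorem 1 are due to Balduccini and Lierler (2017), who build on Nieuwenhuis et al. (2006). Lierler (2023) surveys later systems. We are not aware of an earlier worst-case separation of the three schemas.

Marić and Janičić (2011) verify termination of abstract SAT solvers under frequent restarts. Blanchette et al. (2018) verify a calculus with restarts and incrementality, including the fact that a stored clause is never learnt again. The bounds of $2^n$ conflicts per round and $3^n$ per epoch are standard, and we claim no novelty for Theorem 2(a) or Theorem 4(a). The argument for the latter rests on the empowerment property of asserting clauses (Pipatsrisawat and Darwiche 2011; see also Atserias et al. 2011).

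Proof complexity mainly studies the shortest runs on a given input, as Robere et al. (2018) do for SMT solvers. Li et al. (2020) separate solvers with and without restarts under particular heuristics. They also report Robere's observation that a clause made of all current decisions gives no further help in a run without restarts. Proposition 3 uses the same effect. Our bounds concern the longest runs, which are what a termination theorem has to control.

The weighted packing in Proposition 2 was suggested by the set-pair inequalities of Bollobás (1965) and Tuza (1987). Inductions that yield non-integer exponents, as in Proposition 1, are familiar from the discrete cube; see, for instance, Kane and Tao (2017).

## 6 Conclusions

We have replaced the finiteness statement for abstract EZCSP by the exact order of the worst-case cost of recording paths with at most $3^{n-1}$ rounds. On recording paths, keeping learnt denials across restarts lowers the growth rate from $4$ to $\beta\approx2.583$, and avoiding the restarts lowers it to $2$. These results concern the worst case over solver choices. They are compatible with the experimental finding of Balduccini and Lierler that no schema is fastest on all domains.

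Two gaps remain, both for grey-box integration. Theorem 3(b) leaves a factor of $O(n^{\alpha/2})$. With unrestricted backjumping, which the original graph does not have, we have shown only that the growth rate lies between $\beta$ and $3$.
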